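\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A short proof of exactness for the convex relaxation
in max-plus pruning on the unitary group
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-plus methods for quantum gate synthesis represent the value
function as a minimum of affine functions with unitary linear parts.
To decide which of these functions to discard, one solves a max-min
problem over the unitary group. Gaubert, Qu and Sridharan proved that
its value does not change when the group is replaced by the unit ball
of the spectral norm. Their proof combines a smoothing of the
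objective, an analysis of the tangent cones of the ball and a passage
to the limit.

In this paper we derive their theorem from one elementary fact: every
matrix in the ball is the sum of a unitary matrix and a positive
semidefinite matrix. The proof needs only the spectral theorem and the
Cauchy--Schwarz inequality. It also gives a formula which turns any
feasible point of the relaxation into a unitary matrix that is at
least as good.
\end{abstract}

\section{INTRODUCTION}

Dynamic programming reduces an optimal control problem to the
computation of its value function. Max-plus methods~\cite{FM00}, and
in particular McEneaney's curse of dimensionality free
method~\cite{McE07}, store this function as a minimum or a maximum of
finitely many basis functions. The latter method needs no grid, but
its basis functions multiply at each time step and most of them must
be pruned. They are usually ranked by an \emph{importance metric},
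which is itself the value of an optimization problem~\cite{MDG08}.

Sridharan, Gu, James and McEneaney~\cite{SGJM10} adapted the method to
quantum gate synthesis, where this optimization problem is posed on a
group of unitary matrices and is not convex. Gaubert, Qu and
Sridharan~\cite[Theorem 4.1]{GQS14} then showed that its relaxation
from the unitary group to the unit ball of the spectral norm is exact.

Their proof, the only earlier one known to us, first replaces the
objective by a log-sum-exp approximation. At a maximizer of the
approximation, it takes a singular value decomposition, finds tangent
directions to the ball by a Schur complement computation, and writes
the first-order optimality condition. Strict convexity of the
Frobenius norm then shows that a unitary polar factor of the maximizer
is again a maximizer. Finally, a uniform Lipschitz bound and the
Arzel\`a--Ascoli theorem remove the smoothing.

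In this paper we replace the polar decomposition by an additive one,
after which none of these steps is needed. We keep the skew-Hermitian
part of a matrix and lower its Hermitian part so as to make it
unitary. After a normalization, this move decreases none of the affine
functions whose minimum is the objective.

The ingredients are classical. Completing a Hermitian contraction $H$
to the unitary matrix $H\pm\mathrm{i}(I-H^2)^{1/2}$ is the usual way
of showing that unitaries span a
$C^*$-algebra~\cite[Section 4.1]{KR97}. Our eigenvector argument
adapts a standard proof that the matrix square root is monotone;
see~\cite[Chapter V]{Bha97} for that result, which we do not invoke.
A related completion idea appears in the work of Ramachandran, Shu and
Wang~\cite[Theorems 5 and 6]{RSW23}. They obtain exact relaxations of
different problems by keeping the strictly upper triangular part of a
real contraction and completing it to an orthogonal matrix with
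extremal diagonal entries.

Section~\ref{sec-problem} states the pruning problem and its
relaxation. Section~\ref{sec-proof} contains the whole proof.
Section~\ref{sec-examples} illustrates the construction and compares
it with the polar decomposition.

We use the notation of~\cite{GQS14}. The space $M_n(\mathbb{C})$ of
complex $n\times n$ matrices carries the real inner product
$$
\langle X,Y\rangle=\Real(\trace(X^*Y))\enspace.
$$
We write $I_n$ for the identity, $D\succeq 0$ when $D$ is Hermitian
positive semidefinite, and $|v|$ for the Euclidean norm of
$v\in\mathbb{C}^n$. The unitary group is $U(n)$, and
$$
B(n)=\{X\in M_n(\mathbb{C}): I_n-XX^*\succeq 0\}
$$
is the closed unit ball of the spectral norm. Thus $X\in B(n)$ if and
only if $|Xv|\leq|v|$ for all $v$. This ball is compact and convex,
and it is preserved by $X\mapsto X^*$ and by multiplication by unitary
matrices.

\section{THE PRUNING PROBLEM IN QUANTUM GATE SYNTHESIS}
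\label{sec-problem}

This section recalls the setting of~\cite[Section III]{GQS14}. Let
$n,m\geq 1$, let $P_0,\dots,P_m\in U(n)$ and let
$c_0,\dots,c_m\in\mathbb{R}$. The basis functions are
$\omega_i(X)=\langle P_i,X\rangle+c_i$. At a point $X$, the margin by
which $\omega_0$ lies below all the others is
$$
\phi(X)=\min_{1\leq i\leq m}
\big(\langle P_i-P_0,X\rangle+c_i-c_0\big)\enspace.
$$
The importance metric of $\omega_0$ is the maximum of $\phi$ over the
special unitary group. It is bounded from above by
\begin{equation}\label{eq-unitary}
\max_{X\in U(n)}\phi(X)\enspace.
\end{equation}
The convex relaxation of~\eqref{eq-unitary} is
\begin{equation}\label{eq-ball}
\max_{X\in B(n)}\phi(X)\enspace.
\end{equation}
The theorem of~\cite{GQS14} asserts that~\eqref{eq-ball} always has a
unitary optimal solution.

\section{EXACTNESS OF THE CONVEXIFICATION}\label{sec-proof}

We prove this assertion in Theorem~\ref{th-main}, after one lemma.

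\begin{lemma}\label{l-sum}
Every $Y\in B(n)$ can be written as $Y=W+D$ with $W\in U(n)$ and
$D\succeq 0$.
\end{lemma}
\begin{proof}
The matrix $K=(Y-Y^*)/2$ is skew-Hermitian and belongs to $B(n)$, so
$I_n+K^2=I_n-KK^*\succeq 0$. Let $C\succeq 0$ be the square root of
$I_n+K^2$. It is a polynomial in $K^2$, so it commutes with $K$. Hence
$W=K-C$ is unitary:
$$
W^*W=(-K-C)(K-C)=C^2-K^2=I_n\enspace.
$$
The matrix $D=Y-W=(Y+Y^*)/2+C$ is Hermitian. Let $Dv=\lambda v$ with
$|v|=1$. Since $\Real(v^*Wv)=-v^*Cv$, we have
$$
1\geq|Yv|^2=|Wv+\lambda v|^2=1-2\lambda\,v^*Cv+\lambda^2\enspace.
$$
If $\lambda$ were negative, the right-hand side would exceed $1$.
Therefore $D\succeq 0$.
\end{proof}

\begin{theo}\label{th-main}
For every $X\in B(n)$ there is $U\in U(n)$ such that
\begin{equation}\label{eq-dom}
\langle P_i-P_0,U\rangle\geq\langle P_i-P_0,X\rangle,
\quad i=1,\dots,m\enspace.
\end{equation}
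In particular, problem~\eqref{eq-ball} has a unitary optimal solution.
\end{theo}
\begin{proof}
By Lemma~\ref{l-sum}, $P_0^*X=W+D$ with $W$ unitary and $D\succeq 0$.
The matrix $U=P_0W$ is unitary, and $X-U=P_0D$. Write
$D=\sum_k v_kv_k^*$ by the spectral theorem. For each $i$,
\begin{align*}
\langle P_i-P_0,U-X\rangle
&=\langle P_0-P_i,P_0D\rangle\\
&=\sum_k\Big(|v_k|^2-\Real\big((P_iv_k)^*P_0v_k\big)\Big).
\end{align*}
Each term is nonnegative by the Cauchy--Schwarz inequality. This
proves~\eqref{eq-dom}, and so $\phi(U)\geq\phi(X)$. To conclude, take
for $X$ a maximizer of the continuous function $\phi$ on the compact
set $B(n)$.
\end{proof}

Since $U(n)\subset B(n)$, problems~\eqref{eq-unitary}
and~\eqref{eq-ball} have the same value.

\begin{rem}
The unitary matrix constructed above is
\begin{equation}\label{eq-formula}
U=P_0\big(K-(I_n+K^2)^{1/2}\big)\enspace,
\end{equation}
where $K=(P_0^*X-X^*P_0)/2$. It depends only on $P_0$ and $X$, and $X$
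need not be optimal. Any feasible iterate of a solver
for~\eqref{eq-ball}, such as the bundle method of~\cite{GQS14}, can
thus be made unitary without loss, at a cost independent of $m$. The
proof also remains valid if $P_1,\dots,P_m$ are only assumed to lie in
$B(n)$.
\end{rem}

\section{EXAMPLES}\label{sec-examples}

The first example shows the geometry of the proof. The second shows
that the polar factor cannot be used in place of~\eqref{eq-formula},
even at an optimal point.

\begin{example}
Let $n=1$ and $P_0=1$, so that $B(1)$ is the closed unit disk.
Formula~\eqref{eq-formula} sends $a+\mathrm{i}b$ to
$-\sqrt{1-b^2}+\mathrm{i}b$: the point slides to the left until it
meets the circle. Each gradient $P_i-1$ has nonpositive real part, so
none of the functions $\omega_i-\omega_0$ decreases on the way.
\end{example}

\begin{example}
Let $n=m=2$, $P_0=I_2$, $P_1=\diag(-1,1)$, $P_2=\diag(1,-1)$,
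$c_0=c_1=0$ and $c_2=3$. Then
$$
\phi(X)=\min\{-2\Real X_{11},\;3-2\Real X_{22}\}\enspace,
$$
which is at most $2$ on $B(2)$. The matrix $X=\diag(-1,1/2)$ attains
the value $2$, but its unitary polar factor $\diag(-1,1)$ has value
$1$. In~\eqref{eq-formula} we have $K=0$, which gives $U=-I_2$ and
$\phi(U)=2$.
\end{example}

\end{document}
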